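# Almost sure non-degeneracy for off-the-grid sparse estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of sparse estimation over measures is conditional. The degrees of freedom formula for the Beurling Lasso (Blasso), the stability of its support and the fast convergence of its solvers all rest on non-degeneracy assumptions, which are usually verified only for well separated spikes and small noise. Poon and Peyré asked whether such an assumption might simply hold for almost every observation. We show that the answer is decided by counting parameters, in every dimension $d$. For almost every vector of $n$ measurements, if the Blasso has a solution with $k$ spikes and $(d+1)k<n_0$, then this solution is unique, its dual certificate saturates only at the spikes and has invertible Hessians there, and its $(d+1)k$ parameters are independent. The threshold $n_0=(1-o(1))n$ is explicit. The result covers low-pass Fourier measurements, Gaussian deconvolution on a pixel grid and spherical harmonics, with no condition on separation, signs, noise level or regularization. For Fourier measurements it is asymptotically sharp: uniqueness and non-degeneracy fail on an open set of observations with $k=\lceil n/(d+1)\rceil$. Under Gaussian noise, we deduce that the Blasso is non-degenerate whenever it denoises well, up to an exponentially small probability.

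## 1 Introduction

### 1.1 The Blasso and its degrees of freedom

Let $\Omega$ be a parameter space of dimension $d$, let $\phi:\Omega\to\mathbb R^n$, and write $\Phi m=\int\phi\,dm$. For $\lambda>0$, the Blasso [7, 12] is the problem
$$\min_{m\in\mathcal M(\Omega)}\ \tfrac12\|\Phi m-y\|^2+\lambda|m|_{TV}.\tag{$\mathcal P_\lambda(y)$}$$
All its solutions have the same fit $\hat\mu(y)=\Phi m$, and hence the same *dual certificate* $\eta_y(x)=\langle y-\hat\mu(y),\phi(x)\rangle/\lambda$. One has $|\eta_y|\le1$, and every solution is carried by the *extended support* $\mathcal E_y=\{|\eta_y|=1\}$. For $X=(x_j)_{j=1}^k$, let $\Gamma_X$ be the $n\times(d+1)k$ matrix whose columns are the $\phi(x_j)$ followed by their first partial derivatives.

**Definition.** The observation $y$ is *non-degenerate* if

- (N1) $\mathcal P_\lambda(y)$ has a unique solution $\sum_{j=1}^k\beta_j\delta_{x_j}$, with distinct $x_j$ and non-zero $\beta_j$;
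- (N2) $\mathcal E_y=\{x_1,\dots,x_k\}$ and every $\nabla^2\eta_y(x_j)$ is invertible;
- (N3) $\Gamma_X$ is injective.

Poon and Peyré [24, Theorem 1 and its proof] computed the Jacobian $J$ of $\hat\mu$ along a differentiable path of solutions. They found
$$J=\Gamma_XM^{-1}\Gamma_X^*,\qquad M=\Gamma_X^*\Gamma_X+\operatorname{diag}(0_{k\times k},Q_1,\dots,Q_k),\qquad Q_j=-\frac{\lambda}{\beta_j}\nabla^2\eta_y(x_j),\tag{1}$$
provided that $M$ is invertible. The trace of $J$ is an unbiased estimate of the degrees of freedom. Under (N2) and (N3) it is strictly below the parameter count $(d+1)k$.

Outside one-dimensional Fourier sampling, they obtain the path under their assumption (A1): $\mathcal E_y$ is finite and the Hessian of $\eta_y$ is invertible on it. They leave open whether this Hessian condition holds for almost every $y$ [24, Section 5].

The question matters beyond risk estimation. Conditions (N1)–(N3), or some of them, are assumed in the finite termination of the sliding Frank–Wolfe algorithm [13], and in the linear convergence of exchange methods [17] and of particle gradient descent [10].

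### 1.2 Previous works

The Lasso has a unique solution when the columns of the design are in general position [25]. For one-dimensional Fourier measurements, a Vandermonde determinant plays the same role, and uniqueness is completely understood [11]. In higher dimension, one constructs a certificate for a separated ground truth [8] and shows that non-degeneracy survives small noise [16, 23].

Two kinds of genericity theorems are also available. Semi-infinite programs are regular after a generic perturbation of their constraints [19], but this changes $\phi$, which is imposed by the instrument. Definable convex problems satisfy strict complementarity and partial smoothness after a generic linear perturbation [6, 15]. These last properties are our starting point (Lemma 2), but they do not imply (N1) or (N2), as the open sets of Theorem 2 show.

### 1.3 The difficulty in dimension $d\ge2$

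Consider the Fourier coefficients with frequencies in $\{-f,\dots,f\}^d$, so that $n=(2f+1)^d$. Take $f+1$ equal positive masses, evenly spaced along the first coordinate circle. This measure is certified by $\cos(2\pi x_2)$, and sliding it along the circle does not change its measurements. So no statement valid for all $y$ can go beyond about $n^{1/d}$ spikes.

Spikes at *generic* positions behave well up to about $n/(d+1)$ of them. This is the subject of the Alexander–Hirschowitz theorem and its relatives [2, 5, 9, 20]. But the Blasso chooses its own spikes, and a generic observation need not produce generic positions. We exhibit open sets of observations for which the spikes are confined to very special algebraic sets. The task is to exclude this below the parameter count.

### 1.4 Contributions

Our main result is Theorem 1. It states that almost every $y$ admitting a solution with $(d+1)k<n_0$ is non-degenerate, where $n_0$ is as follows.

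| Measurements | $n$ | $n_0$ |
|---|---|---|
| Fourier coefficients on $\mathbb T^d$, cut-off $f$ | $(2f+1)^d$ | $(2f-1)^d$ |
| Gaussian blur on $\mathbb R^d$, $L$ pixels per side | $L^d$ | $(L-1)^d$ |
| Spherical harmonics on $\mathbb S^2$, degree at most $\ell$ | $(\ell+1)^2$ | $\ell^2$ |

Our second result, Theorem 2, shows that the Fourier threshold is asymptotically sharp. It also shows that beyond the threshold, the certificate can saturate along submanifolds of any dimension on open sets of observations. We also obtain the following.

- Below the threshold, formula (1) holds almost everywhere, and $k<\operatorname{div}\hat\mu<(d+1)k$ when $k\ge1$ (Corollary 1).
- Under Gaussian noise, it is exponentially unlikely that the Blasso is both accurate and degenerate (Corollary 2).
- The theorem extends to positive measures and to other losses. Its conclusions (N1) and (N2) extend to complex and vector amplitudes (Theorem 3).

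The key observation is that the possible velocities of the spikes form a space that is stable under an algebra of Hessian matrices. Since the spikes are *extrema* of the certificate, the generators of this algebra are diagonalizable, and this lets us move one spike while holding the others.

### 1.5 Outline

Section 2 sets out the assumptions. Section 3 studies how solutions move around a generic observation, and Section 4 proves the main theorem. Section 5 treats sharpness, and Section 6 contains the extensions.

## 2 The Blasso

### 2.1 Assumptions on the measurements

Let $V$ be the span of the components of $\phi$. We take these components to be linearly independent, which loses nothing since $y$ can be projected onto the range of $\Phi$. We identify $g\in\mathbb R^n$ with the function $x\mapsto\langle g,\phi(x)\rangle$ in $V$. Thus $\langle g,\Phi m\rangle=\int g\,dm$.

**(H1)** $\Omega$ is a closed connected analytic submanifold of some $\mathbb R^N$, without boundary and of dimension $d\ge1$. The map $\phi$ is analytic, vanishes at infinity, and is definable in an o-minimal structure.

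**(H2)** There are a subspace $W\subset V$ of dimension $n_0$, a vector space $A$ of smooth functions, and a vector space $\mathcal D$ of first-order operators $Dg=\langle\xi,\nabla g\rangle+cg$ with smooth coefficients, such that:

- (a) $1\in A$, and $ug\in V$ for all $u\in A$ and $g\in W$;
- (b) $A$ separates points, and the gradients of its elements span $\mathbb R^d$ at every point;
- (c) $DW\subset W$ for all $D\in\mathcal D$, and the corresponding fields $\xi$ span every tangent space.

Informally, $W$ is $V$ with its outermost layer of frequencies or pixels removed.

- **Fourier sampling.** Let $V$ be the real trigonometric polynomials on $\mathbb T^d$ with spectrum in a finite symmetric set $\Lambda\subset\mathbb Z^d$. Let $W$ be those with spectrum in $\{\omega\in\Lambda:\omega\pm e_i\in\Lambda\ \forall i\}$. Take $A=\operatorname{span}\{1,\cos2\pi x_i,\sin2\pi x_i\}$ and $\mathcal D=\operatorname{span}\{\partial_i\}$.

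- **Gaussian deconvolution.** Let $\phi(x)=(\rho(x-h\omega))_{\omega\in\Lambda}$ on $\mathbb R^d$, with $\rho(x)=\exp(-\frac12\langle x,\Sigma^{-1}x\rangle)$ and $\Lambda\subset\mathbb Z^d$ finite. Setting $t_i=\exp(h(\Sigma^{-1}x)_i)$ gives $V=\operatorname{span}\{\rho t^\omega:\omega\in\Lambda\}$. For $W$, keep the $\omega\in\Lambda$ such that all $\omega+e_i$ lie in $\Lambda$. Take $A=\operatorname{span}\{1,t_i\}$ and the operators $g\mapsto\rho\,\partial_i(g/\rho)$. Definability follows from [26].

- **Spherical harmonics.** Let $V$ and $W$ be the polynomials on $\mathbb S^d$ of degree at most $\ell$ and $\ell-1$. Take for $A$ the affine functions and for $\mathcal D$ the infinitesimal rotations.

### 2.2 Dual problem

Let $C=\{g\in V:\sup|g|\le1\}$. We use the following standard facts [7, 16, 24]. A measure $m$ solves $\mathcal P_\lambda(y)$ if and only if
$$y=\Phi m+\lambda\eta\quad\text{for some }\eta\in C\text{ with }\int\eta\,dm=|m|_{TV}.\tag{2}$$
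In that case $\eta=\eta_y$, which is the projection of $y/\lambda$ onto $C$. Hence $\hat\mu$ is the $1$-Lipschitz gradient of the convex function $\frac12\operatorname{dist}(\cdot,\lambda C)^2$. Where $\hat\mu$ is $C^1$, its Jacobian $J$ is symmetric and $0\preceq J\preceq\mathrm{Id}$.

The solutions are the preimages of $\hat\mu(y)$ of least total variation. A solution with the fewest spikes has linearly independent vectors $\phi(x_j)$, so it has at most $n$ spikes.

### 2.3 Notations

We write $[k]=\{1,\dots,k\}$. Derivatives near a spike are taken in a fixed analytic chart. We write $\operatorname{ord}_xg$ for the order of vanishing of $g$ at $x$, and say that $g$ *vanishes doubly* at $x$ if $\operatorname{ord}_xg\ge2$.

A non-zero $g\in W$ has finite order at every point, by analyticity. If this order is positive, then by (H2c) some $D\in\mathcal D$ lowers it by exactly one. Iterating produces elements of $W$ of every lower order, and these are linearly independent. Therefore $\operatorname{ord}_xg<n$.

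## 3 Sensitivity of the Blasso at generic observations

We do not yet know that solutions are unique, so we select one. The following lemma is proved in Appendix A.

**Lemma 1.** *There is a definable choice $m_y=\sum_{j=1}^{k(y)}\beta_j(y)\delta_{x_j(y)}$ of a solution with the fewest spikes that has the following property. If $a$ is a sum of some of the terms of $m_y$, $a'$ is a sum of some of the terms of $m_{y'}$, and $\Phi a=\Phi a'$, then $a=a'$.*

For $B\subset[k]$ and $r\in\{0,\dots,n\}^k$, put
$$\mu_B(y)=\sum_{j\in B}\beta_j(y)\phi(x_j(y)),\qquad W_r(y)=\{g\in W:\operatorname{ord}_{x_j(y)}g\ge r_j\ \ \forall j\}.$$
We call $y$ *regular* if, on a neighbourhood of $y$:

- $k$ is constant, and the $\beta_j$ and $x_j$ are $C^1$;
- the map $y\mapsto\eta_y$ and all the maps $\mu_B$, including $\hat\mu=\mu_{[k]}$, have constant rank;
- all the spaces $W_r$ have constant dimension.

A definable map on $\mathbb R^n$ is $C^1$ outside a set of dimension less than $n$, and a definable map with finitely many values is locally constant outside such a set [14]. Only finitely many maps are involved here. So the set $\mathcal U$ of regular observations is open and has full measure.

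Fix $y\in\mathcal U$. A dot denotes the derivative at $y$ in a direction $\dot y\in\mathbb R^n$. We set $H_j=\nabla^2\eta_y(x_j)$, which is semi-definite, and
$$S=\operatorname{span}\phi(\mathcal E_y),\qquad I=S^\perp,\qquad K=(\operatorname{Im}\Gamma_X)^\perp.$$
Thus $I$ consists of the elements of $V$ that vanish on $\mathcal E_y$, and $K=K(y)$ of those that vanish doubly at every spike. For $G\in K$ we write $G_j''=\nabla^2G(x_j)$.

**Lemma 2.** *One has $\ker(\mathrm{Id}-J)=S$ and $\ker J=K$. If the closed ball of centre $y$ and radius $\epsilon$ lies in $\mathcal U$, then*
$$\epsilon\,|G(x)|\le\lambda\|G\|\,(1-|\eta_y(x)|)\qquad\text{for all }G\in K,\ x\in\Omega.\tag{3}$$

*Proof.* Suppose that a $C^1$ map has constant rank near $y$ and that its fibre through $y$ is convex. Near $y$, the fibre is a submanifold whose tangent space is the kernel of the differential. By convexity, this tangent space is also the direction of the affine hull of the fibre. In particular, $y$ lies in the relative interior of the fibre.

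By (2), the fibre of $y\mapsto\eta_y$ is $\lambda\eta_y+\{\Phi m:\int\eta_y\,dm=|m|_{TV}\}$. It is convex with direction $S$. The differential of this map is $(\mathrm{Id}-J)/\lambda$, which gives the first claim.

The fibre of $\hat\mu$ is $\hat\mu(y)+\lambda\{g\in C:g(x_j)=\operatorname{sign}\beta_j\ \forall j\}$. It is convex, and each such $g$ has zero gradient at the spikes, so $\ker J\subset K$. The chain rule gives $\operatorname{Im}J\subset\operatorname{Im}\Gamma_X$, so $K\subset\ker J$ by symmetry.

This last fibre is closed, its affine hull is $y+K$, and each of its points in $\mathcal U$ is a relative interior point. It therefore contains the whole intersection of the ball with $y+K$. For $G\in K$ of norm one, we get $\eta_y\pm\epsilon G/\lambda\in C$, which is (3). ∎

By Lemma 2 and the symmetry of $J$, the derivative $\dot\eta$ ranges over $I$ as $\dot y$ varies. Differentiating $\nabla\eta_y(x_j(y))=0$ gives
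$$\nabla\dot\eta(x_j)=-H_j\dot x_j.\tag{4}$$
The possible motions of the spikes are thus recorded by the space
$$T=\{(H_j\dot x_j)_j:\dot y\in\mathbb R^n\}=\{(\nabla g(x_j))_j:g\in I\}.\tag{5}$$

We will also differentiate families of functions with moving zeros, a device that goes back to Terracini (see [9]). The space $W_r$ is the kernel of a $C^1$ matrix of constant rank. So any $G\in W_r(y)$ extends to a $C^1$ family $G_{y'}\in W_r(y')$. We call its derivative $\dot G\in W$ a *transport* of $G$ in $W_r$ along $\dot y$. It satisfies
$$\partial^\alpha\dot G(x_j)=-\langle\nabla\partial^\alpha G(x_j),\dot x_j\rangle\qquad\text{for }|\alpha|<r_j.\tag{6}$$
The same construction applies to $K=\ker J$, with $\dot G\in V$ and all $r_j=2$.

**Lemma 3.** *Let $G\in K$. Then:*

1. *$G$ vanishes doubly on all of $\mathcal E_y$, and $\ker H_j\subset\ker G_j''$ for every $j$.*
2. *$T$ is stable under the block-diagonal matrix $L_G=\operatorname{diag}(G_j''H_j^\dagger)_j$, where $\dagger$ denotes the pseudo-inverse.*

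*Proof.* The function $1-|\eta_y|$ vanishes doubly on $\mathcal E_y$, hence so does $G$, by (3). The same inequality gives $cP\pm G_j''\succeq0$ for some $c>0$, where $P=-\operatorname{sign}(\beta_j)H_j$. If $Pv=0$, the two non-negative numbers $\langle v,(cP\pm G_j'')v\rangle$ sum to zero. Hence $(cP+G_j'')v=0$, and $G_j''v=0$.

For the second claim, fix $\dot y$ and transport $G$ in $K$. Let $x\in\mathcal E_y$. The function $y'\mapsto1-|\eta_{y'}(x)|$ is non-negative, is $C^1$ near $y$, and vanishes at $y$. It is therefore $o(\|y'-y\|)$. Inequality (3) holds with one $\epsilon$ for all $y'$ near $y$, so $G_{y'}(x)=o(\|y'-y\|)$ as well. This shows that $\dot G\in I$. By the first claim, (6) and (5),
$$L_G\,(H_j\dot x_j)_j=(G_j''\dot x_j)_j=-(\nabla\dot G(x_j))_j\in T.\qquad∎$$

## 4 Non-degeneracy of the Blasso

**Theorem 1.** *Assume (H1) and (H2), and let $\lambda>0$. There is an open set $\mathcal U\subset\mathbb R^n$ of full measure, on which $\hat\mu$ is $C^1$, such that every $y\in\mathcal U$ with*
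$$\operatorname{rank}J(y)<n_0$$
*is non-degenerate. In particular, $y\in\mathcal U$ is non-degenerate as soon as $\mathcal P_\lambda(y)$ has a solution with $k$ spikes and $(d+1)k<n_0$.*

We give two consequences before the proof.

**Corollary 1.** *At such a $y$, formula (1) holds and $y\mapsto(\beta,X)$ is a submersion. The matrix $J$ has $k$ eigenvalues equal to $1$, has $dk$ eigenvalues in $(0,1)$, and its other eigenvalues are zero. If $k\ge1$, then*
$$k<\operatorname{div}\hat\mu(y)<(d+1)k.$$

*Proof.* The solution is $C^1$ near $y$, each $Q_j$ is positive definite and $\Gamma_X$ is injective, so (1) applies. Let $R=(\Gamma_X^*\Gamma_X)^{-1/2}$. The non-zero eigenvalues of $J$ are those of $(\mathrm{Id}+R\operatorname{diag}(0,Q)R)^{-1}$, and $R\operatorname{diag}(0,Q)R$ is positive semi-definite of rank $dk$. Finally, $\hat\mu$ has rank $(d+1)k$ and factors through $(\beta,X)$. ∎

The second consequence removes the condition on $k$. It is proved in Appendix B.

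**Corollary 2.** *Let $\kappa=n_0/((d+1)n)$ and $y\sim\mathcal N(\mu,\sigma^2\mathrm{Id})$. For every $\mu\in\mathbb R^n$ and all $\sigma,\lambda>0$,*
$$\mathbb P\Big(y\text{ is degenerate and }\ \|\hat\mu(y)-\mu\|^2\le\frac{\kappa^2}{16}\,n\sigma^2\Big)\le2e^{-\kappa n/6}.$$

**Remark.** The risk of the raw observation is $n\sigma^2$, and $\kappa\to1/(d+1)$ in the models of Section 1.4. So any prediction bound of order $o(n\sigma^2)$ yields non-degeneracy with probability tending to one. For example, let $\mu=\Phi m_0$ and $\lambda\ge\sup_x|\langle y-\mu,\phi(x)\rangle|$. Then (2) gives the usual bound $\|\hat\mu-\mu\|^2\le2\lambda|m_0|_{TV}$ [4]. With orthonormal Fourier features and $\lambda$ a large enough multiple of $\sigma\sqrt{n\log n}$, this covers every signed measure, sparse or not, with $|m_0|_{TV}=o(\sigma\sqrt{n/\log n})$.

In the rest of this section, $y$ is regular and $\operatorname{rank}J<n_0$. Since $\ker J=K$, counting dimensions gives
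$$K\cap W\ne\{0\}.\tag{7}$$
This is the only use of the threshold. We first show how to move a single spike.

**Lemma 4.** *Let $G\in K\cap W$ and $j\in[k]$, and suppose that $G_j''w=\tau H_jw$ with $\tau\ne0$. Then there is a direction $\dot y$ such that $H_j\dot x_j=H_jw$ and $H_i\dot x_i=0$ for all $i\ne j$.*

*Proof.* Choose $D\in\mathcal D$ whose field satisfies $\xi(x_j)=w$. The function $DG$ belongs to $V$, and it vanishes on $\mathcal E_y$ by Lemma 3(1). By (5), the vector $z=(G_i''\xi(x_i))_i$ lies in $T$. Its $j$-th block is $\tau H_jw$.

For each $i\ne j$, choose $u_i\in A$ with $u_i(x_i)=0$ and $u_i(x_j)=1$. Then $u_iG\in K$, and its Hessian at any spike $x_l$ is $u_i(x_l)G_l''$. So the $i$-th block of $L_{u_iG}$ is zero, while its $j$-th block maps $H_jw$ to $G_j''w=\tau H_jw$. By Lemma 3(2), $T$ contains $\big(\prod_{i\ne j}L_{u_iG}\big)z$. The $j$-th block of this vector is $\tau^kH_jw$, and its other blocks are zero. ∎

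We say that the spike $x_j$ is *visible* if $G_j''\ne0$ for some $G\in K\cap W$.

**Lemma 5.** *If $x_j$ is visible, then $H_j$ is invertible. Moreover, there is $p_j\in W$ with $p_j(x_j)=1$ that vanishes doubly at all other spikes.*

*Proof.* Take $G\in K\cap W$ with $G_j''\ne0$. The symmetric matrix $G_j''$ vanishes on $\ker H_j$, and $H_j$ is definite on the orthogonal complement of this kernel. Diagonalizing the two forms simultaneously, we find $w$ and $\tau\ne0$ such that
$$G_j''w=\tau H_jw,\qquad\langle w,G_j''w\rangle\ne0.$$
Let $\dot y$ be given by Lemma 4. By Lemma 3(1), $G_j''\dot x_j=G_j''w$, and $G_i''\dot x_i=0$ for $i\ne j$.

Let $g\in W$ be a transport of $G$ in $W_{(2,\dots,2)}$ along $\dot y$. By (6), $g$ vanishes doubly at $x_i$ for every $i\ne j$, while
$$g(x_j)=0,\qquad\zeta:=\nabla g(x_j)=-G_j''w\ne0.$$
It follows that
$$(u-u(x_j))\,g\in K\qquad\text{for all }u\in A.\tag{8}$$

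The Hessian of (8) at $x_j$ is $a\zeta^\top+\zeta a^\top$, where $a=\nabla u(x_j)$. Let $v\in\ker H_j$. Lemma 3(1) gives $\langle\zeta,v\rangle a+\langle a,v\rangle\zeta=0$, and pairing with $v$ gives $\langle a,v\rangle\langle\zeta,v\rangle=0$. If $\langle a,v\rangle$ were non-zero, these two identities would force $\zeta=0$. Hence
$$\langle\nabla u(x_j),v\rangle=0\qquad\text{for all }u\in A,\ v\in\ker H_j.\tag{9}$$
By (H2b), $H_j$ is invertible.

For $i\ne j$, choose $u$ in (8) with $u(x_i)\ne u(x_j)$. Lemma 3(1) then shows that $\ker H_i\subset\ker\nabla^2g(x_i)$, so $\nabla^2g(x_i)\dot x_i=0$.

Now transport $g$ along the same direction $\dot y$, in the space $W_r$ with $r_j=1$ and $r_i=2$ for $i\ne j$. By (6), $\dot g\in W$ vanishes doubly at $x_i$ for every $i\ne j$, and
$$\dot g(x_j)=-\langle\zeta,\dot x_j\rangle=\langle w,G_j''w\rangle\ne0.$$
We take $p_j=\dot g/\dot g(x_j)$. ∎

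The next step uses the invariance of $W$ under $\mathcal D$. It is an infinitesimal form of an idea of Ådlandsvik [1], Nenashev [22], and Blomenhofer and Casarotti [5]. Those works treat generic points, whereas nothing is known here about the positions of the invisible spikes.

**Lemma 6.** *Every spike is visible.*

*Proof.* Let $B$ index the invisible spikes, and suppose that $B\ne\emptyset$. Put
$$s=\min\{\operatorname{ord}_{x_j}G:\ j\in B,\ G\in K\cap W\}.$$
By (7) and Section 2.3, $3\le s<n$. Choose $G$ and $j_0\in B$ attaining the minimum. Choose $D\in\mathcal D$, with field $\xi$, such that $\operatorname{ord}_{x_{j_0}}DG=s-1$. We claim that there is a direction $\dot y$ for which
$$G_j''\dot x_j=G_j''\xi(x_j)\quad(j\notin B),\qquad\dot x_j=0\quad(j\in B).\tag{10}$$

For $j\notin B$, the matrix $H_j$ is definite by Lemma 5, so $H_j^{-1}G_j''$ is diagonalizable over $\mathbb R$. Decompose $\xi(x_j)$ into eigenvectors, and apply Lemma 4 to each component whose eigenvalue is non-zero. Adding all the resulting directions, over all $j\notin B$, gives a direction $\dot y$ that satisfies the first half of (10) and has $H_j\dot x_j=0$ for $j\in B$.

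We now correct this direction so that the spikes in $B$ stand still. Let $v=\dot\mu_B$. For $g\in I$ we have $\nabla g(x_j)\in\operatorname{Im}H_j$ by (5), so
$$\langle g,v\rangle=\sum_{j\in B}\beta_j\langle\nabla g(x_j),\dot x_j\rangle=0.$$
Thus $v\in S$. Denote derivatives in the direction $v$ by a prime. Lemma 2 gives $Jv=v$ and $\eta'=0$. By (4), $x_j'=0$ for $j\notin B$, and so
$$v=\sum_{j\notin B}\beta_j'\phi(x_j)+\mu_B'.$$
For $j\notin B$, the function $p_j$ is orthogonal to $v$ and to $\mu_B'$, because it vanishes doubly at the spikes in $B$. Pairing the last identity with $p_j$ gives $\beta_j'=0$. Hence $\mu_B'=v$.

Replace $\dot y$ by $\dot y-v$. The first half of (10) is unchanged, and now $\dot\mu_B=0$. Since $\mu_B$ has constant rank, $\dot y$ is the velocity of a curve along which $\mu_B$ is constant. By Lemma 1, the measure $\sum_{j\in B}\beta_j\delta_{x_j}$ is constant along this curve. This proves (10).

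Finally, transport $G$ along $\dot y$ in $W_r$, where $r_j=s$ on $B$ and $r_j=2$ elsewhere, and consider $DG+\dot G\in W$.

- At $x_j$ with $j\notin B$, this function vanishes, and its gradient is $G_j''\xi(x_j)-G_j''\dot x_j=0$.
- At $x_j$ with $j\in B$, $\dot G$ has order at least $s$ by (6), and $DG$ has order at least $s-1\ge2$.

So $DG+\dot G\in K\cap W$, and its order at $x_{j_0}$ is exactly $s-1$. This contradicts the definition of $s$. ∎

*Proof of Theorem 1.* By Lemmas 5 and 6, every $H_j$ is invertible and every spike has a function $p_j$. For $u\in A$, the function $up_j\in V$ vanishes doubly at the other spikes. By (H2b), its value and gradient at $x_j$ can be prescribed freely. Hence $\Gamma_X^*$ is surjective, which is (N3).

Let $x\in\mathcal E_y$, and differentiate in the direction $\dot y=\phi(x)\in S$. Then $\dot\eta=0$, so all $\dot x_j$ vanish by (4), and
$$\phi(x)=J\dot y=\sum_j\dot\beta_j\phi(x_j).$$
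Suppose that $x$ is not a spike. Pairing with $up_j$, where $u(x)=0$ and $u(x_j)=1$, gives $\dot\beta_j=0$ for each $j$. Thus $\phi(x)=0$, which contradicts $|\eta_y(x)|=1$. This proves (N2), including when $k=0$.

Every solution is therefore supported on the $x_j$. The $\phi(x_j)$ are independent, as the functions $p_j$ show, so (N1) follows. The last assertion of the theorem holds because $\operatorname{rank}J=\operatorname{rank}\Gamma_X\le(d+1)k(y)$, and $k(y)$ is the least number of spikes of a solution. ∎

## 5 Sharpness for Fourier sampling

In this section $\Lambda=\{-f,\dots,f\}^d$ with $f\ge2$. Theorem 1 then applies when $(d+1)k<(2f-1)^d$, while $n=(2f+1)^d$.

**Theorem 2.** *Fix $\lambda>0$. Each of the following holds on some non-empty open set of observations.*

1. *There is a solution with $\lceil n/(d+1)\rceil$ spikes, it is not unique, and $\mathcal E_y=\mathbb T^d$.*
2. *For any given $1\le c<d$, the set $\mathcal E_y$ is a non-empty smooth submanifold of codimension $c$, and the solution is not unique.*
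3. *If $d\ge3$, the set $\mathcal E_y$ consists of $d!\,f^d$ points at which $\nabla^2\eta_y$ is invertible, and yet the solution is not unique.*

Thus assumption (A1) of [24] can fail with positive probability for non-constant certificates. In dimension three or more, it does not imply uniqueness even almost everywhere.

*Proof.* The coordinates $(\cos\pi x_l:\sin\pi x_l)$ identify $\mathbb T^d$ with the real points of $(\mathbb P^1)^d$. Let $\mathcal F_m$ be the real forms of degree $m$ in each pair of coordinates, so that $V=\mathcal F_{2f}$.

*Part 1.* By a theorem of Laface and Postinghel [20], $k$ generic double points impose $\min\{n,(d+1)k\}$ conditions on $\mathcal F_{2f}$. (The exceptions to their theorem all have some degree at most two.) So $\Gamma_X$ is surjective for some $X$ with $k=\lceil n/(d+1)\rceil$ points.

The measurements of positive measures with $k$ spikes therefore contain an open set $O$. By (2), these measures are solutions for $y\in O+\lambda\mathbf 1$, where $\mathbf 1\in V$ is the constant function, and the certificate is $\mathbf 1$. Subtracting from a point of $O$ the measurements of a small multiple of Lebesgue measure leaves it in $O$. So there is also a solution with a diffuse part.

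*Parts 2 and 3.* Let $1\le c\le d$. For $i\le d$, start from $q_i=\prod_{l=1}^d\pi_{il}\in\mathcal F_f$. Here $\pi_{il}$ is a binary form in the $l$-th pair of coordinates with $f$ simple real zeros, and different values of $i$ use disjoint sets of zeros. At a common zero of $q_1,\dots,q_d$, each coordinate annihilates exactly one $q_i$. There are therefore $d!\,f^d$ common zeros, all real and simple.

This remains true after a small real perturbation. By Bertini's theorem [18], we can choose the perturbation so that the complex variety $Z=\{q_1=\dots=q_c=0\}$ is a smooth complete intersection, irreducible when $c<d$. Its real locus $E$ is a non-empty submanifold of codimension $c$, and is Zariski dense in $Z$. Consequently
$$\{g\in V:g|_E=0\}=q_1\mathcal F_f+\dots+q_c\mathcal F_f.\tag{11}$$
Indeed, such a $g$ vanishes on $Z$. The identity then follows from the Koszul resolution of the ideal sheaf of $Z$, because $H^i((\mathbb P^1)^d,\mathcal O(m,\dots,m))=0$ for $0<i<d$ and all $m$, by the Künneth formula.

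Rescale so that $\sum_{i\le c}q_i^2<2$ on $\mathbb T^d$. For $q'$ near $q=(q_i)_{i\le c}$, the function $\eta^{q'}=1-\sum_{i\le c}q_i'^2$ lies in $C$ and saturates exactly on the real zeros of $q'$.

Choose distinct points $x_j\in E$ whose images $\phi(x_j)$ span $\operatorname{span}\phi(E)$. Take all of $E$ if $c=d$, and more than $n$ points otherwise. The implicit function theorem continues them into zeros $x_j(q')$ of $q'$. Define
$$\Psi(\beta,q')=\sum_j\beta_j\phi(x_j(q'))+\lambda\eta^{q'}.$$
By (11), the range of the differential of $\Psi$ at $(0,q)$ contains $\operatorname{span}\phi(E)$ and its orthogonal complement. So the nearby pairs with all $\beta_j>0$ are mapped onto an open set. By (2), at $y=\Psi(\beta,q')$ the certificate is $\eta^{q'}$, and $\sum_j\beta_j\delta_{x_j(q')}$ is a solution. When $c=d$, the Hessian at each spike is $-2\sum_i\nabla q_i'\nabla q_i'^\top\prec0$.

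This solution is not unique if the $\phi(x_j(q'))$ are linearly dependent, since $\beta$ can then be moved along a relation. For $c<d$ there are more than $n$ of them. For $c=d$, the global residue theorem [18, Chapter 5] gives a linear relation, with all coefficients non-zero, among the values of the forms in $\mathcal F_{df-2}$ at the points $x_j(q')$. When $d\ge3$ we have $df-2\ge2f$. Multiplying by a fixed form in $\mathcal F_{(d-2)f-2}$ that vanishes at none of these points gives a non-trivial relation on $V$. ∎

## 6 Remarks on positivity, vector amplitudes and other losses

**Positive measures.** Restrict $\mathcal P_\lambda(y)$ to $m\ge0$. The dual set becomes $C=\{g\le1\}$, and $\mathcal E_y=\{\eta_y=1\}$. All the proofs of Sections 3 and 4 apply with $\eta_y$ in place of $|\eta_y|$, so Theorem 1 holds. When $\mathbf 1\in V$, translating $y$ by $\lambda\mathbf 1$ turns this problem into the unpenalized one of [24, Section 6].

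**Complex and vector amplitudes.** Let $m$ take values in $\mathbb R^b$ with $b\ge2$, and let the total variation be built on the Euclidean norm. Then $y\in\mathbb R^{n\times b}$ and $\eta_y\in V^b$. The case $b=2$ is that of complex amplitudes. A spike now has $d+b$ parameters.

**Theorem 3.** *Assume (H1) and (H2). For almost every $y\in\mathbb R^{n\times b}$, a solution with $k$ spikes and $(d+b)k<b\,n_0$ is the unique solution. Moreover, $\|\eta_y(\cdot)\|$ equals $1$ only at its spikes, and has a negative definite Hessian there.*

*Proof.* By polar decomposition, the problem is equivalent to the positive Blasso on $\mathbb S^{b-1}\times\Omega$ with features $\theta\otimes\phi(x)$. The certificate of this problem is $\langle\theta,\eta_y(x)\rangle$. Use the subspace $W^b$, the same space $A$, and the operators of $\mathcal D$ together with the infinitesimal rotations of $\theta$. Then (H1), (H2a) and (H2c) hold, and the parameter count gives (7).

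In the proof of (N1) and (N2), assumption (H2b) was used in only two ways. The first was to separate points of the extended support. This is still possible, because such points have the form $(\eta_y(x),x)$. The second was to deduce from (9) that $H_j$ is invertible. Here (9) says that $\ker H_j$ is tangent to the sphere. The Hessian along the sphere is $-\mathrm{Id}$, so this kernel is zero.

Finally, $\|\eta_y(x)\|=\max_\theta\langle\theta,\eta_y(x)\rangle$. Its Hessian at a spike is a Schur complement of $H_j\prec0$, and is therefore negative definite. ∎

**Other losses.** Replace the quadratic term by $\mathcal L(\Phi m,z)$, where $z\in\mathbb R^n$ is the observation and $\mathcal L(\cdot,z)$ is strictly convex and differentiable on an open domain. Suppose that $p=-\nabla_\mu\mathcal L(\mu,z)$ implies $z=\Theta(\mu,p)$, for a locally Lipschitz map $\Theta$. For the Kullback–Leibler loss with positive data, $\Theta_i=\mu_i(1+p_i)$.

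If $\mu$ is the optimal fit, then by (2) the solutions are those of $\mathcal P_\lambda(\mu+p)$. So Theorem 1 applies to every $z$ outside $\{\Theta(\hat\mu(y),\lambda\eta_y):y\notin\mathcal U\}$. This set is a locally Lipschitz image of a null set, and is therefore null.

## 7 Conclusion

For the standard models of super-resolution, in any dimension, non-degeneracy holds almost surely as long as the solution has slightly fewer parameters than there are measurements. For Fourier sampling it can fail on open sets once the two counts meet.

Our results leave open the window $n_0\le(d+1)k<n$. They give no useful threshold for scattered sensors or sparsely sampled frequencies, where $W$ may be trivial. They do not cover domains with boundary or ReLU features. They are also qualitative. A lower bound on the curvature of the certificate, valid with high probability, would be a natural step toward complexity bounds for the solvers of [10, 13, 17].

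## Appendix A. Proof of Lemma 1

Let $k(y)\le n$ be the least number of spikes of a solution. The solutions with $k=k(y)$ spikes are described by the pairs $(\beta,X)\in\mathbb R^k\times\mathcal E_y^k$ such that
$$\sum_j\beta_j\phi(x_j)=\hat\mu(y),\qquad\beta_j\eta_y(x_j)=|\beta_j|\quad\text{for all }j.$$
This set is compact, since $\mathcal E_y$ is compact and $\|\beta\|_1=\langle\eta_y,\hat\mu(y)\rangle$.

Let $\mathsf M(m)=(\int x^\alpha dm)_{|\alpha|\le2n}$ be the vector of moments in $\mathbb R^N$. It is linear in $m$, and injective on measures with at most $n$ spikes. Define $m_y$ as the solution with $k(y)$ spikes whose moment vector is lexicographically least, and list its spikes in lexicographic order. This is a first-order definition, so $m_y$ is definable.

Write $m_y=a+b$ and $m_{y'}=a'+b'$ as in the statement. Since $\Phi a=\Phi a'$,
$$|a|_{TV}=\int\eta_y\,da=\int\eta_y\,da'\le|a'|_{TV},$$
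and equality holds by symmetry. So $a'+b$ solves $\mathcal P_\lambda(y)$, and $a+b'$ solves $\mathcal P_\lambda(y')$.

By minimality of $k(y)$ and $k(y')$, the measures $a$ and $a'$ have the same number of spikes, and both new solutions have the fewest possible spikes. The lexicographic order is compatible with addition. Hence $\mathsf M(a)\le\mathsf M(a')$ and $\mathsf M(a')\le\mathsf M(a)$, so $a=a'$. ∎

## Appendix B. Proof of Corollary 2

We use a Gaussian change of variables, in the spirit of the Steiner formulas of [21]. A related link between the error and the support size of the Lasso appears in [3].

Write $y=\mu+\sigma z$ and $F(z)=(\hat\mu(y)-\mu)/\sigma$. The map $F$ is monotone and Lipschitz, with Jacobian $J$. So $z\mapsto z+F(z)$ is injective, and the area formula gives
$$\mathbb E\Big[\det(\mathrm{Id}+J)\,\exp\big(-\langle z,F\rangle-\tfrac12\|F\|^2\big)\Big]\le1.\tag{12}$$

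Almost surely $y\in\mathcal U$. Then $J\succeq0$, and by Lemma 2, $J$ is the identity on $S$, which has dimension at least $k(y)$. Hence $\det(\mathrm{Id}+J)\ge2^{k(y)}$. If $y$ is degenerate, Theorem 1 gives $k(y)\ge\kappa n$.

Consider the event that $y$ is degenerate, $\|F\|\le\kappa\sqrt n/4$ and $\|z\|\le2\sqrt n$. Since $\kappa\le1/2$, the integrand of (12) on this event is at least
$$\exp\big(\kappa n(\log2-\tfrac12-\tfrac{\kappa}{32})\big)\ge e^{\kappa n/6}.$$
The event therefore has probability at most $e^{-\kappa n/6}$. It remains to add $\mathbb P(\|z\|>2\sqrt n)\le e^{-n/2}\le e^{-\kappa n/6}$. ∎
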